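\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\BJS}{\alpha_{\mathrm{BJS}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{Robust preconditioning of coupled multiphysics problems with floating subproblems and Lipschitz interfaces}
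\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiphysics models are often assembled from saddle point problems that are joined by a Lagrange multiplier on their interfaces. Holter, Kuchta and Mardal proved that two coercive subproblems, each uniformly well posed with its own multiplier, form a uniformly well-posed system. We extend this theorem to any number of subproblems, none of which has to be well posed. Each need only satisfy coercivity and inf-sup conditions up to finite-dimensional spaces, and the bounds do not depend on the number of subproblems.

For the Darcy--Stokes problem with constant coefficients and a mildly regular partition of the boundary, we obtain an explicit preconditioner that is robust in the viscosity $\mu$, the conductivity $K$ and the friction on every Lipschitz interface. It contains a half Laplacian with a potential that measures the oscillation of the normal. For mixed boundary conditions and a fixed positive Beavers--Joseph--Saffman coefficient, the known fractional preconditioner, which has no potential, is robust if and only if the normal is a pointwise multiplier of the $H^{1/2}$ trace space. In that setting its condition number for the continuous problem grows like $\log^2(\mu K)$ on polyhedral interfaces with an edge, and like $(\mu K)^{s-1/2}$ on some $C^{1,s}$ interfaces, $0<s<1/2$. We also give a finite element version on quasi-uniform meshes and an application to fluid--structure systems with many bodies.
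\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is operator preconditioning for systems in which several saddle point problems are joined by a Lagrange multiplier. We ask how little must be assumed about the subproblems and their interfaces to obtain a preconditioner that is robust in the material parameters. The answer is applied to viscous flow coupled to porous flow (Darcy--Stokes) and to linear elasticity (Stokes--Navier).

The first problem serves as the model. A fluid domain $\Omega_f$ and a porous domain $\Omega_p$ in $\R^d$, $d\ge2$, share an interface $\Gamma$. Let $\bn$ be the outer normal of $\Omega_f$ and write $\bv_t=\bv-(\bv\cdot\bn)\bn$. The equations are
\begin{subequations}\label{eq:DS}
\begin{align}
-\mu\Delta\bu_f+\nabla p_f&=\mathbf f_f, & \dv\bu_f&=0 &&\text{in }\Omega_f,\\
K^{-1}\bu_p+\nabla p_p&=0, & \dv\bu_p&=f_p &&\text{in }\Omega_p,\\
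(\bu_f-\bu_p)\cdot\bn&=0, & p_f-\mu\,\partial_n\bu_f\cdot\bn&=p_p &&\text{on }\Gamma,\\
\mu(\partial_n\bu_f)_t+D(\bu_f)_t&=0 && &&\text{on }\Gamma.
\end{align}
\end{subequations}
The viscosity $\mu>0$, the conductivity $K>0$ and the friction $D\ge0$ are constants. The Beavers--Joseph--Saffman law prescribes $D=\BJS\sqrt{\mu/K}$. We impose $\bu_f=0$ on a set $E_f\subset\partial\Omega_f$ and $p_p=0$ on a set $E_p\subset\partial\Omega_p$. The remaining outer boundary is traction free for the fluid and impermeable for the porous medium.

The formulation of \eqref{eq:DS} with the multiplier $\lambda=p_p|_\Gamma$ was analyzed in \cite{LSY,GS}. Holter, Kuchta and Mardal \cite[Theorem~3.1]{HKM} proved an abstract coupling theorem. If two subproblems satisfy the Brezzi conditions with multiplier spaces $\Lambda_1$ and $\Lambda_2$, and each is coercive without its interface constraint, then the coupled problem is uniformly well posed with $\lambda\in\Lambda_1\cap\Lambda_2$. For \eqref{eq:DS} they proposed the multiplier block
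\begin{equation}\label{eq:S0}
S_0=KL_p+\mu^{-1}L_f^{-1},
\end{equation}
where $L_f$ and $L_p$ are half Laplacians on $\Gamma$ with suitable boundary conditions. The required estimates for the subproblems were stated as assumptions and tested numerically.

The closest later work is by Hu, Kuchta, Mardal and Wang \cite{HKMW}, who derive these estimates for several boundary configurations with $|E_f|>0$. In some configurations the coupled operator has a near kernel, which they treat by deflation. Their Lemma~3.1 uses that $\bv\mapsto\bv\cdot\bn$ and $g\mapsto g\bn$ are bounded on $H^{1/2}(\Gamma)$, as does the analysis of the primal Darcy formulation in \cite{BKKM}. This is true on a flat or smooth interface and false at a corner. Fractional preconditioners for the interface flux appear in \cite{Boon}. Other formulations and discretizations avoid fractional operators \cite{BHW,HKLR}.

We improve the coupling theorem of \cite{HKM} and its applications as follows.
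\begin{enumerate}
\item Theorem~\ref{thm:main} couples $N$ subproblems with constants independent of $N$. No multiplier spaces are assumed, and penalty terms are allowed. Coercivity and the inf-sup condition may fail on finite-dimensional spaces, as they do for floating and for enclosed subdomains. The bounds hold on the whole space modulo the exact kernel. When there is no such failure and no penalty, Theorem~\ref{thm:converse} gives the condition number for every other multiplier norm, up to a constant.
\item Theorem~\ref{thm:DS} gives explicit robust norms for \eqref{eq:DS} on Lipschitz interfaces, for every boundary partition that satisfies Assumption~\ref{ass:geo}. For mixed boundary conditions and $\BJS$ bounded below, the multiplier block is
\begin{equation}\label{eq:S}
S=KL_p+\mu^{-1}(L_f+\omega_\ell)^{-1},\qquad
\omega_\ell(x)=\int_\Gamma\frac{|\bn(x)-\bn(y)|^2}{(|x-y|+\ell)^d}\,dy,
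\end{equation}
where $\ell$ is the slip length $\mu/D$, capped at a fixed length.
\item For mixed boundary conditions and fixed $\BJS>0$, Theorem~\ref{thm:sharp} determines the condition number that results from \eqref{eq:S0}, up to a constant. It stays bounded exactly when $\bn$ is a pointwise multiplier of the trace space. Corollary~\ref{cor:rates} gives sharp growth rates. In particular, the uniform bounds of \cite{HKM,HKMW} do not extend to polygonal interfaces.
\item Theorem~\ref{thm:discrete} is a finite element version for quasi-uniform meshes and piecewise constant multipliers. Theorem~\ref{thm:SN} treats Stokes--Navier systems with any number of bodies, including the Dirichlet case left open in \cite[\S5]{HKM}.
\end{enumerate}

Several ingredients have a history. Norms fitted to the operator are used in \cite{Braess,Zulehner,HKLP}. The splitting of a joint inf-sup condition is from \cite{GaticaSayas,HW}. Coarse spaces of rigid motions come from the FETI method \cite{FR}, and squared logarithms at edges are familiar from substructuring \cite{TW}. Sobolev multipliers \cite{MS} have been used as a boundary regularity condition for slip problems \cite{BS}. That an oscillating normal turns a partial boundary constraint into a full one is known as the rugosity effect \cite{CFS}. To our knowledge, the norm behind \eqref{eq:S} and the two-sided bounds are new. We identify Riesz maps only: multilevel realizations and numerical experiments are not considered.

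Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:abstract} contains the abstract theory. The Darcy--Stokes and Stokes--Navier systems are treated in Sections~\ref{sec:DS} and~\ref{sec:SN}.

\section{Preliminaries}\label{sec:prelim}
All spaces are real. The dual of a Hilbert space $X$ is $X'$, its Riesz map is $R_X:X'\to X$, and $aX$ is $X$ with the norm $a\|\cdot\|_X$. We write $(\cdot,\cdot)$ for duality pairings and $L^2$ products, $\|\cdot\|$ for $L^2$ norms and $\|\cdot\|_1$ for $H^1$ norms. The space $H^1_E(\Omega)$ consists of the $H^1$ functions whose trace vanishes on $E$. The notation $a\lesssim b$ means $a\le cb$, and $a\simeq b$ means $a\lesssim b\lesssim a$. Unless we say otherwise, $c$ depends only on the constants of Assumption~\ref{ass:abs} in Section~\ref{sec:abstract}, and only on the geometry in Sections~\ref{sec:prelim} and~\ref{sec:DS}.

If $\cA:W\to W'$ is an isomorphism and $\cB=R_W$, then $\cond(\cB\cA)=\|\cA\|\,\|\cA^{-1}\|$. Finding a robust preconditioner therefore amounts to finding a norm in which both factors are uniformly bounded \cite{MW}.

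We use two standard facts \cite[Ch.~I, Theorem~2.1 and Corollary~2.4]{GR}.
\begin{itemize}
\item[(F1)] (Peetre--Tartar.) Let $\rho$ be a continuous seminorm on a Hilbert space with $\|x\|\le c(\rho(x)+\|Jx\|)$ for a compact operator $J$. Then the null space of $\rho$ has finite dimension, and $\rho$ is equivalent to the quotient norm.
\item[(F2)] On a bounded connected Lipschitz domain, the divergence maps $H^1_0(\Omega)^d$ onto the $L^2$ functions of mean zero, with a bounded right inverse. If $E\ne\partial\Omega$ is closed, it maps $H^1_E(\Omega)^d$ onto $L^2(\Omega)$ in the same way. For the second statement, add a multiple of one fixed field in $H^1_E(\Omega)^d$ with nonzero outflow.
\end{itemize}

\begin{assumption}[Geometry]\label{ass:geo}
The domains $\Omega_f,\Omega_p$ are disjoint, bounded, connected and Lipschitz. The sets $\emptyset\ne\Gamma\subset\partial\Omega_f\cap\partial\Omega_p$ and $E_i\subset\partial\Omega_i$ are closed, and $|E_i\cap\Gamma|=0$. The sets $E_i$ may be empty. There is $c_0>0$ such that, for $0<r\le1$,
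\begin{itemize}
\item[(i)] $|E\cap B(x,r)|\ge c_0r^{d-1}$ for $E\in\{\Gamma,E_f,E_p\}$ and $x\in E$;
\item[(ii)] for $x\in\Gamma$, the ball $B(x,r)$ contains a ball of radius $c_0r$ that is centered on $\Gamma$ and misses $E_f\cup E_p$.
\end{itemize}
\end{assumption}
Conditions (i) and (ii) restrict only the way in which the boundary is divided. They hold for a division into Lipschitz patches. Since the domains are Lipschitz, we may also assume that $|\partial\Omega_i\cap B(x,r)|\le c_0^{-1}r^{d-1}$ for all $x$ and $r$. Moreover, for some $r_0\in(0,1]$ and every $x\in\Gamma$ there is a unit vector $\be_x$ with
\begin{equation}\label{eq:cone}
\bn\cdot\be_x\ge c_0\quad\text{a.e. on }\Gamma\cap B(x,2r_0).
\end{equation}
Summation over dyadic annuli gives
\begin{equation}\label{eq:kernels}
\int_\Gamma\frac{dy}{(|x-y|+\ell)^d}\lesssim\frac1\ell,\qquad
\int_{\Gamma\cap B(x,\ell)}|x-y|^{2-d}\,dy\lesssim\ell .
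\end{equation}

For functions on $\Gamma$ and $i=f,p$ we set
\[
[g]^2=\int_\Gamma\int_\Gamma\frac{|g(x)-g(y)|^2}{|x-y|^d}\,dy\,dx,\qquad
\|g\|_{H_i}^2=\|g\|^2+[g]^2+\int_\Gamma\int_{E_i}\frac{|g(x)|^2}{|x-y|^d}\,dy\,dx .
\]
The Hilbert space $H_i$ is $H^{1/2}(\Gamma)$ if $E_i\cap\Gamma=\emptyset$, and $H^{1/2}_{00}(\Gamma)$ if $E_i$ surrounds $\Gamma$. We denote the operator of its inner product by $L_i$. By the theorem of Jonsson and Wallin \cite[Chs.~V--VII]{JW}, the trace space of $H^1(\R^d)$ on a compact set $E$ with $|E\cap B(x,r)|\simeq r^{d-1}$ is normed by $(\|g\|^2+[g]^2)^{1/2}$, with integrals over $E$. Taking $E=\Gamma\cup E_i$, and using that $H^1(\Omega_i)$ functions extend to $\R^d$, we get
\begin{equation}\label{eq:trace}
\|g\|_{H_i}\simeq\min\{\|\phi\|_1:\ \phi\in H^1_{E_i}(\Omega_i),\ \phi|_\Gamma=g\}.
\end{equation}
Suppose that $\Gamma$ is partitioned into cells of diameter $\lesssim\ell$ and measure $\gtrsim\ell^{d-1}$, and let $\bar g$ be the cellwise mean of $g$. Jensen's inequality on each cell gives
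\begin{equation}\label{eq:poincare}
\|g-\bar g\|^2\lesssim\ell\,[g]^2 .
\end{equation}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $0<\ell\le r_0$ and $f\in L^2(\Gamma)$. There are a function $\psi$ and a vector field $\boldsymbol\psi$ such that, for $i=f,p$ and all $g\in H^{1/2}(\Gamma)$,
\[
\|\psi\|^2+\|\boldsymbol\psi\|^2+\ell\|\psi\|_{H_i}^2+\ell\|\boldsymbol\psi\|_{H_i}^2\lesssim\|f\|^2,\qquad
|(f-\psi,g)|+|(f-\boldsymbol\psi\cdot\bn,g)|\lesssim\ell^{1/2}\|f\|\,[g].
\]
\end{lemma}
\begin{proof}
Let $\{x_j\}$ be a maximal $\ell$-separated subset of $\Gamma$, with Voronoi cells $\Gamma_j\subset\Gamma$. By Assumption~\ref{ass:geo}(ii), $B(x_j,\ell/2)$ contains a ball $B(y_j,c_0\ell/2)$, $y_j\in\Gamma$, that misses $E_f\cup E_p$. Put $\phi_j(x)=(1-4|x-y_j|/(c_0\ell))_+$. These functions have disjoint supports. Both $\int_{\Gamma_j}\phi_j$ and $\int_{\Gamma_j}\phi_j\,\be_{x_j}\cdot\bn$ are $\simeq\ell^{d-1}$.

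Choose $\psi=\sum a_j\phi_j$ and $\boldsymbol\psi=\sum b_j\phi_j\be_{x_j}$ so that $\psi$, $\boldsymbol\psi\cdot\bn$ and $f$ have the same integral over each cell. Then $\sum(a_j^2+b_j^2)\lesssim\ell^{1-d}\|f\|^2$. Since $\|\phi_j\|^2_{H^1(\R^d)}\lesssim\ell^{d-2}$, the first estimate follows from \eqref{eq:trace}. In the second we may replace $g$ by $g-\bar g$ and apply \eqref{eq:poincare}.
\end{proof}

\begin{example}[A corner]
Let $d=2$ and let $\Gamma$ consist of two segments that meet at an angle. Then $[\bn]=\infty$. The normal component of a constant velocity is in general not in $H^{1/2}(\Gamma)$. Conversely, no $H^1$ velocity has normal component $1$ and tangential component $0$ near the corner. As $D\to\infty$ it thus becomes expensive to push fluid through the corner, and \eqref{eq:S0} does not see this cost.
\end{example}

\section{Abstract Framework}\label{sec:abstract}
For $i=1,\dots,N$ let $V_i,Q_i$ be Hilbert spaces. Let $A_i:V_i\to V_i'$, $B_i:V_i\to Q_i'$ and $C_i:Q_i\to Q_i'$ be bounded, with $C_i$ symmetric and positive semidefinite. The multipliers form a linear space $\Lambda$, which acts through linear maps $T_i':\Lambda\to V_i'$. We write $(T_iv,\lambda)=(T_i'\lambda,v)$ and set
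\[
\|\lambda\|_\Lambda^2=\sum_i\|T_i'\lambda\|_{V_i'}^2 .
\]
After factoring out the null space and completing, $\Lambda$ is a Hilbert space. Put $V=\prod V_i$ and $Q=\prod Q_i$. The coupled operator on $V\times(Q\times\Lambda)$ is
\begin{equation}\label{eq:A}
\cA=\begin{pmatrix}A&B'\\B&-C\end{pmatrix},\qquad
(Bu,(q,\lambda))=\sum_i\big[(B_iu_i,q_i)+(T_iu_i,\lambda)\big],
\end{equation}
with $A=\diag(A_1,\dots,A_N)$ and $C=\diag(C_1,\dots,C_N,0)$.

\begin{assumption}[Subproblems]\label{ass:abs}
There are constants $M,\alpha,\beta>0$, Hilbert seminorms $|\cdot|_i\le\|\cdot\|_{V_i}$ and finite-dimensional subspaces $Z_i\subset V_i$, $P_i\subset Q_i$ such that, for all $i$, $u,v\in V_i$ and $q\in Q_i$,
\begin{itemize}
\item[(a)] $|(A_iu,v)|\le M|u|_i|v|_i$ and $\|B_i\|\le M$;
\item[(b)] $(A_iv,v)+(C_iq,q)\ge\alpha\big(|v|_i^2+(C_iq,q)\big)$ whenever $B_iv=C_iq$;
\item[(c)] $\dist_{V_i}(v,Z_i)\le M|v|_i$;
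\item[(d)] $\displaystyle\sup_{w\in\ker T_i}\frac{(B_iw,q)}{\|w\|_{V_i}}\ge\beta\dist_{Q_i}(q,P_i)$.
\end{itemize}
\end{assumption}
In applications, (c) is a Poincar\'e or Korn inequality modulo rigid motions. Condition (d) is the usual inf-sup condition, modulo constants, with essential conditions on the interface. No norm on the multipliers enters these conditions.

Let $Z=\prod Z_i$, $|u|^2=\sum|u_i|_i^2$ and $|y|_C^2=(Cy,y)$. For $y=(q,\lambda)\in Q\times\Lambda$ and $u\in V$ define
\begin{align}
\|y\|_Y^2&=\sum_i\min_{z\in P_i}\Big(\|q_i-z\|_{Q_i}^2+\|T_i'\lambda+B_i'z\|_{V_i'}^2\Big)+|y|_C^2,\label{eq:Y}\\
\|u\|_U^2&=\min_{r\in Z}\Big(\|u-r\|_V^2+|r|^2+\|Br\|_{Y'}^2\Big).\label{eq:U}
\end{align}
Let $Y$ and $U$ be $Q\times\Lambda$ and $V$ modulo the null spaces of these seminorms.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:abs} hold. Then $W=U\times Y$ is a Hilbert space. The product of the two null spaces has finite dimension and is the kernel of $\cA$. The operator $\cA:W\to W'$ is an isomorphism, and $\|\cA\|$ and $\|\cA^{-1}\|$ are bounded in terms of $M,\alpha,\beta$ alone. In particular, the bounds do not depend on $N$, on the norms of the $C_i$, or on the dimensions of $Z_i$ and $P_i$.
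\end{theorem}
\begin{proof}
\emph{The space $Y$.} We claim that
\begin{equation}\label{eq:Yeq}
\|y\|_Y^2\simeq\|B'y\|_{V'}^2+|y|_C^2 .
\end{equation}
Put $s_i=\|B_i'q_i+T_i'\lambda\|_{V_i'}$, so that $\|B'y\|_{V'}^2=\sum s_i^2$. For each $z\in P_i$ we have $s_i\le M\|q_i-z\|_{Q_i}+\|T_i'\lambda+B_i'z\|_{V_i'}$. Conversely, let $z$ be the orthogonal projection of $q_i$ onto $P_i$. Testing with $w\in\ker T_i$ and using (d), we find
\[
\|q_i-z\|_{Q_i}\le s_i/\beta,\qquad \|T_i'\lambda+B_i'z\|_{V_i'}\le(1+M/\beta)s_i .
\]
This proves \eqref{eq:Yeq}. It also gives $\|q_i\|_{Q_i}+\|T_i'\lambda\|_{V_i'}\lesssim s_i+\|z\|_{Q_i}$. By (F1), the null space is finite-dimensional and $Y$ is complete. Furthermore $\|Bu\|_{Y'}\lesssim\|u\|_V$, so \eqref{eq:U} is well defined, and $\|Cy\|_{Y'}\le|y|_C$.

\emph{The space $U$.} Next,
\begin{equation}\label{eq:Ueq}
\|u\|_U^2\simeq|u|^2+\|Bu\|_{Y'}^2 .
\end{equation}
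The bound $\gtrsim$ follows from the triangle inequality, because the right side is $\lesssim\|u\|_V^2$. For the reverse bound let $r$ be the orthogonal projection of $u$ onto $Z$. By (c), $\|u-r\|_V\le M|u|$. Hence $|r|\lesssim|u|$ and $\|Br\|_{Y'}\lesssim\|Bu\|_{Y'}+|u|$. Since $\|u\|_V\le M|u|+\|r\|_V$, (F1) applies to $U$ as well. Note that $\|u\|_U\le\|u\|_V$.

\emph{Boundedness.} We have $|(Au,v)|\le M|u||v|$, $|(Bu,y)|\le\|Bu\|_{Y'}\|y\|_Y$ and $|(Cy,\tilde y)|\le|y|_C|\tilde y|_C$. By \eqref{eq:Ueq}, $\cA$ is well defined on $W$ and $\|\cA\|\lesssim1$.

\emph{Stability.} Let $\cA(u,y)=(f,g)$. Let $y_0$ represent $g\in Y'$ in the inner product on the right of \eqref{eq:Yeq}, and put $u_0=R_VB'y_0$. Then
\[
Bu_0+Cy_0=g,\qquad\|u_0\|_V+\|y_0\|_Y\lesssim\|g\|_{Y'} .
\]
Subtracting $(u_0,-y_0)$ from $(u,y)$ and using boundedness, we may assume that $g=0$. Then $Bu=Cy$. In particular $B_iu_i=C_ip_i$, where $y=(p,\lambda)$. Put $e^2=|u|^2+|y|_C^2$. Since $\|Bu\|_{Y'}\le|y|_C$, we have $\|u\|_U\lesssim e$. By (b),
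\[
\alpha e^2\le(Au,u)+(Cy,y)=(Au+B'y,u)=(f,u)\lesssim\|f\|_{U'}\,e .
\]
Thus $e\lesssim\|f\|_{U'}$. Finally $\|B'y\|_{V'}\le\|f\|_{U'}+M|u|$, and \eqref{eq:Yeq} gives $\|(u,y)\|_W\lesssim\|f\|_{U'}$.

The adjoint of $\cA$ is obtained by replacing $A_i$ with $A_i'$, and it satisfies the same assumption. So $\cA$ and its adjoint are both bounded below on $W$, and $\cA$ is an isomorphism.
\end{proof}

\begin{remark}[Relation to \cite{HKM}]
Under the hypotheses of \cite[Theorem~3.1]{HKM}, take $N=2$, $C_i=0$, $|\cdot|_i=\|\cdot\|_{V_i}$ and $Z_i=P_i=\{0\}$. Their coercivity condition is (b). Their inf-sup condition gives $(B_i,T_i)$ a bounded right inverse, which implies (d). Together with their boundedness condition it gives $\|T_i'\lambda\|_{V_i'}\simeq\|\lambda\|_{\Lambda_i}$. Hence $W=V\times Q\times(\Lambda_1\cap\Lambda_2)$, and their theorem is this special case.
\end{remark}

\begin{remark}[The preconditioner]
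The inner product of $Y$ is the block diagonal one, with blocks $R_{Q_i}^{-1}+C_i$ and $\sum T_iR_{V_i}T_i'$, minus a form of rank at most $\sum\dim P_i$. If \eqref{eq:U} is a norm, then $R_U=R_V+I_ZG^{-1}I_Z'$. Here $I_Z$ is the inclusion of $Z$, and $G$ is the Gram matrix of $|r|^2+\|Br\|_{Y'}^2$ on $Z$. The preconditioner is therefore block diagonal up to two coarse corrections.
\end{remark}

The next theorem shows that the multiplier norm is forced, and measures the cost of using another one.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:abs} hold with $Z_i=P_i=\{0\}$ and $C_i=0$, and let $Q,\Lambda\ne\{0\}$. Let $\Lambda_*$ be $\Lambda$ with another Hilbert norm $\|\cdot\|_*$ such that
\[
\kappa_+=\sup_{\lambda\neq0}\frac{\|\lambda\|_\Lambda^2}{\|\lambda\|_*^2},\qquad
\kappa_-=\sup_{\lambda\neq0}\frac{\|\lambda\|_*^2}{\|\lambda\|_\Lambda^2}
\]
are finite. As an operator from $W_*=V\times Q\times\Lambda_*$ to its dual, $\cA$ satisfies
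\[
\|\cA\|\simeq1+\kappa_+^{1/2},\qquad\|\cA^{-1}\|\simeq1+\kappa_- .
\]
\end{theorem}
\begin{proof}
The block $A$ has norm $\lesssim1$, the block $\diag(B_i)$ has norm $\simeq1$, and the multiplier block has norm $\kappa_+^{1/2}$. This gives the first relation.

The identity $W\to W_*$ and its adjoint have norm at most $(1+\kappa_-)^{1/2}$, so $\|\cA^{-1}\|\lesssim1+\kappa_-$ by Theorem~\ref{thm:main}. Applying $\cA$ to $(0,q,0)$ shows that $\|\cA^{-1}\|\ge1/M$. Finally, given $h\in\Lambda'$, solve $\cA(u,p,\lambda)=(0,0,h)$. Then $B_iu_i=0$ and $\sum T_iu_i=h$. By (b) and (c),
\[
\|h\|_{\Lambda'}^2\le\|u\|_V^2\lesssim(Au,u)=-(h,\lambda)\le\|\cA^{-1}\|\,\|h\|_{\Lambda_*'}^2 .
\]
By duality, the supremum of $\|h\|_{\Lambda'}^2/\|h\|_{\Lambda_*'}^2$ is $\kappa_-$.
\end{proof}

\section{Robust preconditioners for the Darcy--Stokes system}\label{sec:DS}
Assumption~\ref{ass:geo} is in force throughout this section. On $\Omega_p$ write $\langle\bv,\phi\rangle=(\bv,\nabla\phi)+(\dv\bv,\phi)$ and $\|\bv\|_{\dv}^2=\|\bv\|^2+\|\dv\bv\|^2$. We use the velocity spaces
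\begin{align*}
\bV_f&=H^1_{E_f}(\Omega_f)^d,&\|\bv\|_{\bV_f}^2&=\mu\|\bv\|_1^2+D\|\bv_t\|_\Gamma^2,\\
\bV_p&=\{\bv\in\mathbf H(\dv,\Omega_p):\langle\bv,\phi\rangle=0\ \ \forall\phi\in H^1_{\Gamma\cup E_p}(\Omega_p)\},&\|\bv\|_{\bV_p}^2&=K^{-1}\|\bv\|_{\dv}^2,
\end{align*}
together with $Q_f=\mu^{-1/2}L^2(\Omega_f)$ and $Q_p=K^{1/2}L^2(\Omega_p)$. The multipliers are the elements of $H_p$. The weak form of \eqref{eq:DS} has the operator \eqref{eq:A}, with $C=0$, $(B_i\bv,q)=-(\dv\bv,q)$ and
\begin{align*}
(A_f\bu,\bv)&=\mu(\nabla\bu,\nabla\bv)+D(\bu_t,\bv_t)_\Gamma,&(T_f\bv,\lambda)&=(\bv\cdot\bn,\lambda)_\Gamma,\\
(A_p\bu,\bv)&=K^{-1}(\bu,\bv),&(T_p\bv,\lambda)&=\langle\bv,\phi\rangle .
\end{align*}
Here $\phi\in H^1_{E_p}(\Omega_p)$ is any extension of $\lambda$.

Let $\ell=\min(r_0,\mu/D)$, with $\ell=r_0$ if $D=0$. Then $\|\bv\|^2_{\bV_f}\simeq\mu(\|\bv\|_1^2+\ell^{-1}\|\bv_t\|_\Gamma^2)$. By \eqref{eq:trace}, for $\lambda\in L^2(\Gamma)$,
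\begin{equation}\label{eq:Tf}
\mu^{1/2}\|T_f'\lambda\|_{\bV_f'}\simeq|\lambda|_\ell:=\sup_{\bv\in H_f^d}\frac{(\lambda,\bv\cdot\bn)}{\|\bv\|_{X_\ell}},\qquad
\|\bv\|_{X_\ell}^2=\|\bv\|_{H_f}^2+\ell^{-1}\|\bv_t\|^2 .
\end{equation}
The main task is to identify $|\lambda|_\ell$. We need the potential $\omega_\ell$ of \eqref{eq:S}, which is $\lesssim1/\ell$ by \eqref{eq:kernels}, and the averaged normal
\[
\bm(x)=\bm_\ell(x)=\int_\Gamma k(x,z)\bn(z)\,dz,\qquad
k(x,z)=\frac{(1-|x-z|/\ell)_+}{\int_\Gamma(1-|x-\zeta|/\ell)_+\,d\zeta}.
\]
By \eqref{eq:cone}, $c_0\le|\bm|\le1$. Define
\[
\|g\|_{G_\ell}^2=\|g\|_{H_f}^2+\int_\Gamma\omega_\ell g^2,\qquad
\|\br\|_{J_\ell}^2=\|\br\|_{H_f}^2+\ell^{-1}\|\br\|^2,
\]
and, with dual norms taken in the $L^2(\Gamma)$ pairing,
\[
\|\lambda\|_{f,\ell}^2=\|\lambda\bn\|_{J_\ell'}^2+\|(\bn\cdot\bm)\lambda\|_{G_\ell'}^2 .
\]
The following three lemmas hold for every $\ell\in(0,r_0]$.

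\begin{lemma}[Averaged normal]\label{lem:normal}
For almost every $x\in\Gamma$,
\[
\frac{|\bm(x)-\bn(x)|^2}{\ell}+\int_\Gamma\frac{|\bm(x)-\bm(y)|^2}{|x-y|^d}\,dy\lesssim\omega_\ell(x).
\]
\end{lemma}
\begin{proof}
Put $\nu(z)=|\bn(z)-\bn(x)|^2$, and note that $\int_{\Gamma\cap B(x,2\ell)}\nu\lesssim\ell^d\omega_\ell(x)$. The denominator of $k$ is $\simeq\ell^{d-1}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
|\bm(y)-\bn(x)|^2\lesssim\ell^{1-d}\int_{\Gamma\cap B(y,\ell)}\nu(z)\,dz .
\end{equation}
With $y=x$ this bounds the first term.

If $|x-y|\le\ell$, then $|k(x,z)-k(y,z)|\lesssim|x-y|\ell^{-d}$ and
\[
\bm(x)-\bm(y)=\int_{\Gamma\cap B(x,2\ell)}\big(k(x,z)-k(y,z)\big)\big(\bn(z)-\bn(x)\big)\,dz .
\]
The Cauchy--Schwarz inequality gives $|\bm(x)-\bm(y)|^2\lesssim|x-y|^2\ell^{-1}\omega_\ell(x)$. By \eqref{eq:kernels}, these $y$ contribute $\lesssim\omega_\ell(x)$.

If $|x-y|>\ell$, we use $|\bm(x)-\bm(y)|\le|\bm(x)-\bn(x)|+|\bm(y)-\bn(x)|$. The first part contributes $\lesssim\ell^{-1}|\bm(x)-\bn(x)|^2$. In the second part we insert \eqref{eq:jensen} and observe that $|x-z|+\ell\le3|x-y|$ for $z\in B(y,\ell)$. Integrating first in $y\in\Gamma\cap B(z,\ell)$ gives a contribution $\lesssim\omega_\ell(x)$.
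\end{proof}

\begin{lemma}[Hardy inequality]\label{lem:hardy}
For all $\bv\in H_f^d$ we have $\int_\Gamma\omega_\ell|\bv|^2\lesssim\|\bv\|_{X_\ell}^2$.
\end{lemma}
\begin{proof}
Let $\bn_1,\bn_2$ be unit vectors with $|\bn_1+\bn_2|\ge2c_0$, and let $\pi_j$ be the orthogonal projection onto $\bn_j^\perp$. Then
\[
|\pi_2\bn_1|=\tfrac12|\bn_1-\bn_2||\bn_1+\bn_2|\ge c_0|\bn_1-\bn_2|.
\]
For any vectors $\bv_1,\bv_2$ we have $(\bv_1\cdot\bn_1)\pi_2\bn_1=\pi_2(\bv_1-\bv_2)+\pi_2\bv_2-\pi_2\pi_1\bv_1$. Since $|\bv_1|\le|\bv_1\cdot\bn_1|+|\pi_1\bv_1|$, it follows that
\begin{equation}\label{eq:angle}
|\bv_1|\,|\bn_1-\bn_2|\lesssim|\bv_1-\bv_2|+|\pi_1\bv_1|+|\pi_2\bv_2| .
\end{equation}
By \eqref{eq:cone}, this applies to the values of $\bn$ and $\bv$ at almost every pair $x,y$ with $|x-y|\le r_0$. Square it, multiply by $(|x-y|+\ell)^{-d}$ and integrate. By \eqref{eq:kernels}, the result is $\lesssim[\bv]^2+\ell^{-1}\|\bv_t\|^2$. The pairs with $|x-y|>r_0$ contribute $\lesssim\|\bv\|^2$.
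\end{proof}

\begin{lemma}[Stokes multiplier norm]\label{lem:split}
\leavevmode
\begin{itemize}
\item[(i)] For $g\in H_f$ we have $\|g\bm\|_{X_\ell}\lesssim\|g\|_{G_\ell}$.
\item[(ii)] Each $\bv\in H_f^d$ splits as $\bv=\br+g\bm$ with $|g|\lesssim|\bv|$ pointwise and $\|\br\|_{J_\ell}+\|g\|_{G_\ell}\lesssim\|\bv\|_{X_\ell}$.
\item[(iii)] For $\lambda\in L^2(\Gamma)$ we have $|\lambda|_\ell\simeq\|\lambda\|_{f,\ell}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathbf b$ be $\bm$ or $\bm/|\bm|^2$. Then $\mathbf b$ is bounded and $|\mathbf b(x)-\mathbf b(y)|\lesssim|\bm(x)-\bm(y)|$. Write the difference of a product as $\phi(x)(\mathbf b(x)-\mathbf b(y))+(\phi(x)-\phi(y))\mathbf b(y)$. Lemma~\ref{lem:normal} then gives
\begin{equation}\label{eq:product}
\|\phi\,\mathbf b\|_{H_f}\lesssim\|\phi\|_{G_\ell}\qquad(\phi\in H_f).
\end{equation}
Moreover $|(g\bm)_t|^2\le g^2|\bm-\bn|^2\lesssim\ell\omega_\ell g^2$. This proves (i).

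For (ii) take $g=\bv\cdot\bm/|\bm|^2$. Apply \eqref{eq:product} to the components of $\bv$ and use Lemma~\ref{lem:hardy} to get $\|g\|_{G_\ell}\lesssim\|\bv\|_{X_\ell}$. By (i), $\|\br\|_{H_f}\lesssim\|\bv\|_{X_\ell}$. Since $|\br|$ is the distance from $\bv$ to the line spanned by $\bm$,
\[
|\br|\le|\bv-(\bv\cdot\bn)\bm|\le|\bv_t|+|\bv|\,|\bn-\bm| .
\]
Hence $\ell^{-1}\|\br\|^2\lesssim\ell^{-1}\|\bv_t\|^2+\int_\Gamma\omega_\ell|\bv|^2\lesssim\|\bv\|_{X_\ell}^2$.

For $\bv=\br+g\bm$ we have $(\lambda,\bv\cdot\bn)=(\lambda\bn,\br)+((\bn\cdot\bm)\lambda,g)$. So (ii) gives $|\lambda|_\ell\lesssim\|\lambda\|_{f,\ell}$. The reverse bound follows from (i) and $\|\br\|_{X_\ell}\le\|\br\|_{J_\ell}$.
\end{proof}

We can now apply Theorem~\ref{thm:main}. Take $|\bv|_f^2=(A_f\bv,\bv)$ and $|\bv|_p=\|\bv\|_{\bV_p}$. The coarse spaces consist of constants:
\[
Z_f=\R^d\ \text{ if }E_f=\emptyset,\qquad P_f=\R\ \text{ if }\partial\Omega_f=\Gamma\cup E_f,\qquad P_p=\R\ \text{ if }E_p=\emptyset .
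\]
In all other cases they are $\{0\}$, and $Z_p=\{0\}$. We call the boundary conditions \emph{mixed} if all these spaces are trivial. This includes the setting of \cite[Theorem~4.1]{HKM}.

\begin{theorem}\label{thm:DS}
Let Assumption~\ref{ass:geo} hold. Equip the pressures and the multiplier with
\begin{equation}\label{eq:YDS}
\|(q_f,q_p,\lambda)\|_Y^2=\frac1\mu\min_{z\in P_f}\Big(\|q_f-z\|^2+\|\lambda-z\|_{f,\ell}^2\Big)+K\min_{z\in P_p}\Big(\|q_p-z\|^2+\|\lambda-z\|_{H_p}^2\Big),
\end{equation}
and the velocities with \eqref{eq:U}, which is the norm of $\bV_f\times\bV_p$ if $E_f\ne\emptyset$. Modulo its kernel, the Darcy--Stokes operator is an isomorphism $W\to W'$. The norms $\|\cA\|$ and $\|\cA^{-1}\|$ are bounded independently of $\mu>0$, $K>0$ and $D\ge0$.
\end{theorem}
\begin{proof}
Conditions (a) and (b) of Assumption~\ref{ass:abs} are immediate, as is (c) for the Darcy part. If $E_f\neq\emptyset$, condition (c) for the Stokes part is the Poincar\'e inequality. Let $E_f=\emptyset$. If $D\le\mu$, subtract the mean value of $\bv$ and use the Poincar\'e and trace inequalities. If $D>\mu$, then (F1) provides a constant vector $\br$ with $\br_t=0$ on $\Gamma$ and $\|\bv-\br\|_1\lesssim\|\nabla\bv\|+\|\bv_t\|_\Gamma$. Hence $\|\bv-\br\|_{\bV_f}\lesssim|\bv|_f$.

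For the Stokes part, (d) is (F2) with $E=\Gamma\cup E_f$, because the friction term vanishes on these fields. For the Darcy part let $q\perp P_p$, and find $\chi\in H^1_{E_p}(\Omega_p)$ with $(\nabla\chi,\nabla\phi)=(q,\phi)$ for all $\phi\in H^1_{E_p}(\Omega_p)$. Then $\bw=\nabla\chi$ satisfies $-\dv\bw=q$, $\|\bw\|_{\dv}\lesssim\|q\|$ and $\langle\bw,\phi\rangle=0$ for all these $\phi$. So $\bw\in\ker T_p$, and (d) holds.

It remains to show that \eqref{eq:Y} is equivalent to \eqref{eq:YDS}. For $z\in P_i$, Green's formula gives $B_i'z=-T_i'z$. By \eqref{eq:Tf} and Lemma~\ref{lem:split}, $\|T_f'\lambda\|_{\bV_f'}\simeq\mu^{-1/2}\|\lambda\|_{f,\ell}$. Let $\phi$ be the extension of $\lambda$ of least norm in $H^1_{E_p}(\Omega_p)$. Then $(T_p\bv,\lambda)\le\|\bv\|_{\dv}\|\phi\|_1$. Equality holds for $\bv=\nabla\phi$, which lies in $\bV_p$ and has divergence $\phi$. By \eqref{eq:trace}, $\|T_p'\lambda\|_{\bV_p'}\simeq K^{1/2}\|\lambda\|_{H_p}$.
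\end{proof}

For mixed boundary conditions the resulting preconditioner is block diagonal:
\begin{equation}\label{eq:B}
\cB=\diag\big(A_f,\ K^{-1}(I-\nabla\dv),\ \mu^{-1}I,\ KI,\ S\big)^{-1},
\end{equation}
where $(S\lambda,\lambda)=K\|\lambda\|_{H_p}^2+\mu^{-1}\|\lambda\|_{f,\ell}^2$. Under the Beavers--Joseph--Saffman law $\ell\le\sqrt{\mu K}/\BJS$. If $\BJS$ is bounded below, the next result therefore reduces $S$ to \eqref{eq:S}.

\begin{corollary}\label{cor:simple}
Suppose that $\ell\le a\sqrt{\mu K}$. Then, for $\lambda\in H_p$ and with constants that also depend on $a$,
\[
\|\lambda\|_{f,\ell}^2+\mu K\|\lambda\|_{H_p}^2\simeq\|\lambda\|_{G_\ell'}^2+\mu K\|\lambda\|_{H_p}^2 .
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:smooth} with $f=g=\lambda$. Since $\|\psi\|_{G_\ell}+\|\boldsymbol\psi\|_{J_\ell}\lesssim\ell^{-1/2}\|\lambda\|$, we obtain
\[
\ell\|\lambda\|^2\lesssim\min\big(\|\lambda\|_{G_\ell'}^2,\|\lambda\bn\|_{J_\ell'}^2\big)+\ell^2[\lambda]^2 .
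\]
So both sides of the claim control $\ell\|\lambda\|^2$. On the other hand, $\|\lambda\bn\|_{J_\ell'}^2\le\ell\|\lambda\|^2$. Also $|1-\bn\cdot\bm|^2\le|\bn-\bm|^2\lesssim\ell\omega_\ell$, which gives $\|(1-\bn\cdot\bm)\lambda\|_{G_\ell'}^2\lesssim\ell\|\lambda\|^2$. The triangle inequality completes the proof.
\end{proof}

We turn to the preconditioner $\cB_0$ of \cite{HKM}, which is \eqref{eq:B} with $S$ replaced by $S_0$. For $\ell\ge0$ put
\[
\Theta_\ell=1+\sup_{0\ne g\in H_f}\frac{\int_\Gamma\omega_\ell g^2}{\|g\|_{H_f}^2}.
\]
By monotone convergence, $\Theta_\ell$ increases to $\Theta_0\in[1,\infty]$ as $\ell\downarrow0$. The product rule used for \eqref{eq:product} gives
\[
[g\bn]\le[g]+\Big(\int_\Gamma\omega_0g^2\Big)^{1/2},\qquad\Big(\int_\Gamma\omega_0g^2\Big)^{1/2}\le[g]+[g\bn].
\]
Thus $\Theta_0<\infty$ if and only if $\bn$ is a pointwise multiplier of $H_f$.

\begin{theorem}\label{thm:sharp}
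Let Assumption~\ref{ass:geo} hold, with mixed boundary conditions.
\begin{itemize}
\item[(i)] If $\Theta_0<\infty$, then $\cond(\cB_0\cA)$ is bounded independently of $\mu$, $K$ and $D$.
\item[(ii)] Fix $\BJS>0$, let $D=\BJS\sqrt{\mu/K}$, and suppose that $\ell=\sqrt{\mu K}/\BJS\le r_0$. Then, with constants that also depend on $\BJS$,
\[
\cond(\cB_0\cA)\simeq\Theta_\ell .
\]
\end{itemize}
For fixed $\BJS>0$, the preconditioner $\cB_0$ is therefore robust in $\mu$ and $K$ if and only if $\bn$ is a pointwise multiplier of $H_f$.
\end{theorem}
\begin{proof}
We use Theorem~\ref{thm:converse} with $\mu\|\lambda\|_*^2=\|\lambda\|_{H_f'}^2+\mu K\|\lambda\|_{H_p}^2$.

(i) The maps $\bv\mapsto\bv\cdot\bn$ and $g\mapsto g\bn$ are bounded in the $H_f$ norm, and $(g\bn)_t=0$. By \eqref{eq:Tf}, $|\lambda|_\ell\simeq\|\lambda\|_{H_f'}$ uniformly in $\ell$. Hence $\kappa_+$ and $\kappa_-$ are bounded.

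(ii) By Corollary~\ref{cor:simple}, $\mu\|\lambda\|_\Lambda^2\simeq\|\lambda\|_{G_\ell'}^2+\ell^2\|\lambda\|_{H_p}^2$. Since
\[
\|\lambda\|_{G_\ell'}^2\le\|\lambda\|_{H_f'}^2\le\Theta_\ell\|\lambda\|_{G_\ell'}^2,
\]
we have $\kappa_+\lesssim1$ and $\kappa_-\lesssim\Theta_\ell$. It remains to show that $1+\kappa_-\gtrsim\Theta_\ell$, and we may assume that $\Theta_\ell>2$.

Choose $g$ with $\int_\Gamma\omega_\ell g^2=1$ and $\|g\|_{H_f}^2\le4/\Theta_\ell$. The function $f=\omega_\ell g$ satisfies
\[
\ell\|f\|^2\lesssim1,\qquad\|f\|_{G_\ell'}\le1,\qquad\|f\|_{H_f'}\ge\frac{(f,g)}{\|g\|_{H_f}}\ge\tfrac12\Theta_\ell^{1/2}.
\]
Let $\lambda$ be the function $\psi$ that Lemma~\ref{lem:smooth} associates with $f$. Then $\ell^2\|\lambda\|_{H_p}^2\lesssim1$ and $\|f-\lambda\|_{G_\ell'}\le\|f-\lambda\|_{H_f'}\lesssim1$. Hence $\mu\|\lambda\|_\Lambda^2\lesssim1$, whereas $\mu^{1/2}\|\lambda\|_*\ge\frac12\Theta_\ell^{1/2}-c$. This gives $1+\kappa_-\gtrsim\Theta_\ell$.
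\end{proof}

\begin{corollary}[Growth rates]\label{cor:rates}
In the setting of Theorem~\ref{thm:sharp}(ii), the following hold as $\mu K\to0$.
\begin{itemize}
\item[(i)] Always $\cond(\cB_0\cA)\lesssim(\mu K)^{-1/2}$. If $\bn$ is H\"older continuous with exponent $s$, then $\cond(\cB_0\cA)$ is bounded for $s>1/2$ and is $\lesssim(\mu K)^{s-1/2}$ for $s<1/2$.
\item[(ii)] For each $s\in(0,1/2)$ there is a $C^{1,s}$ interface with $\cond(\cB_0\cA)\simeq(\mu K)^{s-1/2}$.
\item[(iii)] Let $d\in\{2,3\}$, let $\Omega_f$ be polyhedral, and let $\Gamma$ consist of finitely many flat polygonal faces (segments if $d=2$). Suppose that two of them with different normals share an edge (a vertex if $d=2$). Then $\cond(\cB_0\cA)\simeq\log^2(\mu K)$.
\end{itemize}
\end{corollary}
\begin{proof}
We estimate $\Theta_\ell$, where $\ell\simeq\sqrt{\mu K}$.

(i) We have $\Theta_\ell\le1+\|\omega_\ell\|_\infty\lesssim1/\ell$. In the H\"older case $\omega_\ell(x)\lesssim\int_\Gamma(|x-y|+\ell)^{2s-d}dy$. This is bounded for $s>1/2$ and is $\lesssim\ell^{2s-1}$ for $s<1/2$.

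(ii) Let $\Gamma$ be the graph $x_d=\varphi(x_1)$ over $[-2\pi,2\pi]^{d-1}$, where $\varphi'(t)=\sum_{j\ge0}2^{-js}\cos(2^jt)$. Let the two domains be the parts of a box above and below it. The function $\varphi'$ is $s$-H\"older, and $|\bn(x)-\bn(y)|\simeq|\varphi'(x_1)-\varphi'(y_1)|$. For $0<|\tau|\le1$, Parseval's identity gives
\[
\int_{-\pi}^\pi|\varphi'(t+\tau)-\varphi'(t)|^2dt=4\pi\sum_j2^{-2js}\sin^2(2^{j-1}\tau)\gtrsim|\tau|^{2s},
\]
as is seen from the term with $1\le2^j|\tau|<2$. Let $\Gamma'$ be the part of $\Gamma$ over $[-\pi,\pi]^{d-1}$. Keeping only the pairs with $|x-y|\lesssim\ell$, we get $\int_{\Gamma'}\omega_\ell\gtrsim\ell^{2s-1}$. A fixed cutoff $g\in H_f$ that equals $1$ on $\Gamma'$ now shows that $\Theta_\ell\gtrsim\ell^{2s-1}$.

(iii) Put $L=\log(1/\ell)$, and assume that $L\ge4$. Let $\rho(x)$ be the distance from $x$ to the relative boundary of its face. As the boundary is Lipschitz, all other faces are at distance $\gtrsim\rho(x)$ from $x$. Hence $\omega_\ell\lesssim(\rho+\ell)^{-1}$. On each face this is bounded by a finite sum of terms $(|t|+\ell)^{-1}$, where $t$ is the coordinate in the plane of the face that is normal to one of its edges.

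For $p\ge4$ and $q=p/(p-2)$, the Hausdorff--Young and H\"older inequalities give
\[
\|g\|_{L^p(\R)}^2\lesssim\|(1+|\xi|)^{-1}\|_{L^q(\R)}\|g\|_{H^{1/2}(\R)}^2\lesssim p\|g\|_{H^{1/2}(\R)}^2 .
\]
Also $\|(|t|+\ell)^{-1}\|_{L^q(\R)}\le p\,\ell^{-2/p}$. With $p=L$, H\"older's inequality yields
\[
\int_\R\frac{g^2}{|t|+\ell}\,dt\lesssim L^2\|g\|_{H^{1/2}(\R)}^2 .
\]
Extend $g\in H_f$ to $H^1(\R^d)$ and take its trace on the plane of the face. Applying the last inequality on each line in the $t$ direction and integrating over the lines gives $\Theta_\ell\lesssim L^2$.

For the lower bound fix an interior point $z$ of the given edge, or the given vertex if $d=2$. Near $z$, the boundary of $\Omega_f$ consists of the two faces, so it misses $E_f$. Now let $\rho$ be the distance in $\R^d$ to the edge or vertex. For $x\in\Gamma$ near $z$, a part of the other face of measure $\gtrsim(\rho+\ell)^{d-1}$ lies within distance $2(\rho+\ell)$ of $x$. Hence $\omega_\ell\gtrsim(\rho+\ell)^{-1}$ there. Take $g=\chi\log(\rho+\ell)$ with a fixed smooth cutoff $\chi$ around $z$. Then $\|g\|_{H_f}^2\lesssim\|g\|_{H^1(\R^d)}^2\lesssim L$, while $\int_\Gamma\omega_\ell g^2\gtrsim L^3$.
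\end{proof}

Finally, we consider finite elements. Let $d\in\{2,3\}$ and let the domains be polyhedral. Take shape regular, quasi-uniform simplicial meshes of size $h\le r_0$ that match on $\Gamma$ and resolve $\Gamma,E_f,E_p$. We use $RT_0$--$\mathbb P_0$ elements in $\Omega_p$ and $\mathbb P_0$ multipliers, with $(T_p\bv,\lambda)=-(\bv\cdot\bn,\lambda)_\Gamma$.

The Stokes space $\bV_{f,h}\subset\bV_f$ consists of piecewise polynomials of bounded degree. We assume that it contains the $\mathbb P_1$ fields in $\bV_f$ and the normal bubble $b_F\bn_F$ of each facet $F\subset\Gamma$. We also assume that $P_f\subset Q_{f,h}$, and that the Stokes pair is uniformly inf-sup stable modulo $P_f$ with velocities vanishing on $\Gamma\cup E_f$. Examples are the Bernardi--Raugel pair and, for $d=2$ and under the usual mesh conditions, the Taylor--Hood pair used in \cite{HKM}.

For a vertex $z\in\Gamma$ let $\delta_z$ be the largest value of $|\bn_F-\bn_{F'}|$ over facets $F,F'\subset\Gamma$ that contain $z$. Put $\gamma_z=\min(h^{-1},\delta_z^2/\ell)$ and $\gamma|_F=\max_{z\in F}\gamma_z$. With $G_h$ denoting $G_\ell$ for $\ell=h$, define
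\[
\|g\|_{\tilde G}^2=\|g\|_{G_h}^2+\int_\Gamma\gamma g^2,\qquad
\|\lambda\|_{p,h}^2=\min_{\phi\in H_p}\big(\|\phi\|_{H_p}^2+h^{-1}\|\lambda-\phi\|^2\big).
\]

\begin{theorem}\label{thm:discrete}
Under these assumptions, Theorem~\ref{thm:DS} holds for the discrete operator, uniformly in $h$, after two changes in \eqref{eq:YDS}. The norm $\|\cdot\|_{H_p}$ is replaced by $\|\cdot\|_{p,h}$. If $\ell<h$, the norm $\|\cdot\|_{f,\ell}$ is replaced by $\|\cdot\|_{\tilde G'}$.

The bounds depend on the mesh regularity, the polynomial degree and the discrete Stokes inf-sup constant. They depend on the polyhedra only through $c_0$, $r_0$, and the constants in \eqref{eq:trace} and in Assumption~\ref{ass:abs} for the continuous problem.
\end{theorem}
\begin{proof}
Let $\Pi_0$ be the $L^2$ projection onto piecewise constants. Consider the fields $\bv\in\mathbf H(\dv,\Omega_p)$ with $\langle\bv,\phi\rangle=0$ for all $\phi\in H^1_{E_p}(\Omega_p)$. By \cite[Theorem~3.2]{EGSV}, there is a projector $\Pi_h$ from this space onto its $RT_0$ subspace with
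\[
\dv\Pi_h\bv=\Pi_0\dv\bv,\qquad\|\Pi_h\bv\|\lesssim\|\bv\|+h\|(I-\Pi_0)\dv\bv\| .
\]
It transfers (d) to the discrete Darcy problem. For the Stokes problem (d) is assumed, and (a)--(c) hold as before. It remains to identify the two multiplier norms for piecewise constant $\lambda$.

\emph{Darcy part.} This is a discrete extension argument, cf.\ \cite{AGS}. For a discrete $\bv$ and $\phi\in H_p$, Green's formula and an inverse inequality give
\[
|(T_p\bv,\lambda)|\lesssim\|\bv\|_{\dv}\big(\|\phi\|_{H_p}+h^{-1/2}\|\lambda-\phi\|\big).
\]
Conversely, by duality $\|\lambda\|_{p,h}=(\lambda,\xi)$ for some $\xi$ with $\|\xi\|_{H_p'}^2+h\|\xi\|^2=1$. The facet means $\bar\xi$ satisfy $(\lambda,\bar\xi)=(\lambda,\xi)$ and $h\|\bar\xi\|^2\le1$. By \eqref{eq:poincare}, also $\|\bar\xi\|_{H_p'}\lesssim1$.

Let $\chi\in H^1_{E_p}(\Omega_p)$ solve $(\chi,\phi)_{H^1}=(\bar\xi,\phi)_\Gamma$ for all $\phi$ in this space. Then $\bw=\nabla\chi$ has outward flux $\bar\xi$ on $\Gamma$, and $\|\bw\|_{\dv}\lesssim1$. Let $\bw_0\in RT_0$ have the same flux on $\Gamma$ and zero flux on all other facets, so that $\|\bw_0\|^2\lesssim h\|\bar\xi\|^2\le1$. The field $\bv=\bw_0+\Pi_h(\bw-\bw_0)$ has flux $\bar\xi$ on $\Gamma$, divergence $\Pi_0\dv\bw$, and $\|\bv\|_{\dv}\lesssim1$. So the discrete dual norm of $T_p'\lambda$ is $\simeq K^{1/2}\|\lambda\|_{p,h}$.

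\emph{Stokes part.} Put $\|\bv\|_{1,\ell}^2=\|\bv\|_1^2+\ell^{-1}\|\bv_t\|_\Gamma^2$, and let $|\lambda|_{\ell,h}$ be the supremum of $(\lambda,\bv\cdot\bn)/\|\bv\|_{1,\ell}$ over $\bV_{f,h}$. Testing with $\sum\lambda_Fb_F\bn_F$ and with $\sum\lambda_Fb_F$, and using $\omega_h+\gamma\lesssim1/h$, we get
\begin{equation}\label{eq:bubble}
h^{1/2}\|\lambda\|\lesssim\min\big(|\lambda|_{\ell,h},\|\lambda\|_{\tilde G'}\big).
\end{equation}
The Scott--Zhang interpolant $I_h$ onto the $\mathbb P_1$ fields in $\bV_f$ is stable in $H^1$ and satisfies $\|\bv-I_h\bv\|_\Gamma^2\lesssim h\|\bv\|_1^2$ \cite{SZ}. If $\ell\ge h$, it is therefore stable in $\|\cdot\|_{1,\ell}$. Together with \eqref{eq:bubble} this gives $|\lambda|_{\ell,h}\simeq|\lambda|_\ell$, and Lemma~\ref{lem:split} applies.

Now let $\ell<h$, and let $\bv\in\bV_{f,h}$ with $\|\bv\|_{1,\ell}=1$. Consider a facet $F\subset\Gamma$ of the element $\tau_F\subset\Omega_f$ and a vertex $z\in F$. Let $F_1,F_2$ be facets that attain $\delta_z$. Inverse inequalities, and \eqref{eq:angle} with $\bv_1=\bv_2=\bv(z)$, give
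\[
h^{d-1}\delta_z^2|\bv(z)|^2\lesssim\|\bv_t\|_{F_1\cup F_2}^2,\qquad\|\bv-\bv(z)\|_F^2\lesssim h\|\nabla\bv\|_{\tau_F}^2 .
\]
Summing over the facets gives $\int_\Gamma\gamma|\bv|^2\lesssim1$. Split the trace as $\bv=\br+g\bm_h$ by Lemma~\ref{lem:split} at scale $h$. Then $\|g\|_{\tilde G}\lesssim1$, and $\|\bv\cdot\bn-g\|^2\lesssim h$ by Lemma~\ref{lem:normal}. With \eqref{eq:bubble}, this gives $|\lambda|_{\ell,h}\lesssim\|\lambda\|_{\tilde G'}$.

Conversely, let $\|g\|_{\tilde G}=1$. Extend $g\bm_h$ to $\bV_f$ by \eqref{eq:trace}, and let $\bw$ be the Scott--Zhang interpolant of the extension. By Lemmas~\ref{lem:normal} and~\ref{lem:split}, $\|\bw\|_1\lesssim1$ and $\|\bw-g\bn\|_\Gamma^2\lesssim h$. Consequently
\[
h^{-1}\|\bw_t\|_\Gamma^2+\int_\Gamma\gamma|\bw|^2\lesssim1 .
\]
Define a $\mathbb P_1$ field $\bv$ by changing the nodal values of $\bw$ on $\Gamma$. For each vertex $z\in\Gamma$ pick a facet $F_z\subset\Gamma$ that contains $z$. If $\gamma_z=1/h$, set $\bv(z)=0$. Otherwise let $\bv(z)$ be the projection of $\bw(z)$ onto $\bn_{F_z}$. In both cases
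\[
h^{d-1}|\bv(z)-\bw(z)|^2\lesssim\|\bw_t\|_{F_z}^2+h\int_{F_z}\gamma|\bw|^2 .
\]
Hence $\|\bv-\bw\|_\Gamma^2\lesssim h$ and $\|\bv-\bw\|_1\lesssim1$. On every facet of $\Gamma$ that contains $z$, the tangential part of $\bv(z)$ has squared length at most $\ell\gamma_z|\bw(z)|^2$. Therefore $\ell^{-1}\|\bv_t\|_\Gamma^2\lesssim\int_\Gamma\gamma|\bw|^2\lesssim1$. We have found $\bv\in\bV_{f,h}$ with $\|\bv\|_{1,\ell}\lesssim1$ and $\|\bv\cdot\bn-g\|^2\lesssim h$. By \eqref{eq:bubble}, $(\lambda,g)\lesssim|\lambda|_{\ell,h}$.
\end{proof}

\begin{remark}[Faceted interfaces]
The polyhedra in Theorem~\ref{thm:discrete} may change with $h$, as long as the listed constants stay bounded. If $\delta_z\simeq h$, as for a regular polygon inscribed in a circle, then $\gamma\simeq\min(h^{-1},h^2/\ell)$. The potential can thus be large even when the underlying interface is smooth.
\end{remark}

\section{Robust preconditioners for the Stokes--Navier system}\label{sec:SN}
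Let $\Omega_1,\dots,\Omega_N$ be disjoint, bounded, connected Lipschitz domains with outer normals $\bn_i$. Put $\Gamma_{ij}=\partial\Omega_i\cap\partial\Omega_j$ and $\Gamma_i=\bigcup_{j\ne i}\Gamma_{ij}$. The body $\Omega_i$ is clamped on a closed set $E_i\subset\partial\Omega_i$, which is empty or has positive measure. It has a viscosity or shear modulus $\mu_i>0$ and a second Lam\'e parameter $\eta_i\in(0,\infty]$, with $\eta_i=\infty$ for a fluid. The interface conditions prescribe $k_i\bu_i-k_j\bu_j$ on $\Gamma_{ij}$, where the factors $k_i>0$ come from time stepping.

The multipliers are fields $\boldsymbol\lambda_{ij}=-\boldsymbol\lambda_{ji}\in L^2(\Gamma_{ij})^d$, completed as in Section~\ref{sec:abstract}. Let $\boldsymbol\lambda_i$ be the field on $\Gamma_i$ that equals $\boldsymbol\lambda_{ij}$ on $\Gamma_{ij}$. With $\boldsymbol\epsilon$ the symmetric gradient, we take $V_i=\mu_i^{1/2}H^1_{E_i}(\Omega_i)^d$, $Q_i=\mu_i^{-1/2}L^2(\Omega_i)$ and
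\begin{align*}
(A_i\bu,\bv)&=2\mu_i(\boldsymbol\epsilon(\bu),\boldsymbol\epsilon(\bv)),&(B_i\bv,q)&=-(\dv\bv,q),\\
(C_ip,q)&=\eta_i^{-1}(p,q),&(T_i\bv,\boldsymbol\lambda)&=k_i(\bv,\boldsymbol\lambda_i)_{\Gamma_i}.
\end{align*}
Let $|\bv|_i^2=\mu_i\|\boldsymbol\epsilon(\bv)\|^2$. Let $Z_i$ be the rigid motions if $E_i=\emptyset$, and let $P_i=\R$ if $\partial\Omega_i=\Gamma_i\cup E_i$. Otherwise these spaces are $\{0\}$. Finally, let $\|\boldsymbol\xi\|_{-,i}$ be the supremum of $(\boldsymbol\xi,\bv)_{\Gamma_i}/\|\bv\|_1$ over $H^1_{E_i}(\Omega_i)^d$.

\begin{theorem}\label{thm:SN}
Equip the pressures and multipliers with
\[
\|(q,\boldsymbol\lambda)\|_Y^2=\sum_i\Big[\frac1{\mu_i}\min_{z\in P_i}\Big(\|q_i-z\|^2+\|k_i\boldsymbol\lambda_i-z\bn_i\|_{-,i}^2\Big)+\frac1{\eta_i}\|q_i\|^2\Big],
\]
and the velocities and displacements with \eqref{eq:U}. Modulo its kernel, the Stokes--Navier operator is an isomorphism $W\to W'$. The bounds for $\|\cA\|$ and $\|\cA^{-1}\|$ depend only on $d$ and on the largest of the constants in Korn's inequality $\dist_{H^1}(\bv,Z_i)\le c\|\boldsymbol\epsilon(\bv)\|$ and in (F2) for $E=\Gamma_i\cup E_i$. They are independent of $N$ and of all $\mu_i,\eta_i,k_i$.
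\end{theorem}
\begin{proof}
In Assumption~\ref{ass:abs}, condition (a) holds with $M=\max(2,\sqrt d)$ and (b) holds with $\alpha=1$. Condition (c) is Korn's inequality, and (d) is (F2). For $z\in P_i$ we have $(B_i'z,\bv)=-(z\bn_i,\bv)_{\Gamma_i}$, so \eqref{eq:Y} is the stated norm. Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}[Two bodies]
Take $N=2$, $(\mu_1,\eta_1,k_1)=(\mu,\infty,k)$ and $(\mu_2,\eta_2,k_2)=(1,\eta,1)$ with $\eta\ge1$, and let the boundary be divided into Lipschitz patches. If both bodies are clamped away from $\Gamma$ and have a traction boundary, the multiplier space is $\sqrt{1+k^2/\mu}\,\mathbf H^{-1/2}(\Gamma)$. This is the result of \cite[\S5]{HKM}, now without its assumption on the subproblems. If the whole outer boundary is clamped, the block diagonal preconditioner was observed there to deteriorate as $\eta\to\infty$. Theorem~\ref{thm:SN} shows that a correction of rank at most two makes it robust in $\mu$, $k$ and $\eta$.
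\end{remark}

\end{document}
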